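# Harmonic Orderings and Bayesian Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a semi-graphoid on a finite set that satisfies intersection, composition and weak transitivity and has a harmonic ordering. One short induction shows that, under spatial locality, it is the $d$-separation relation of a directed acyclic graph respecting the ordering. Without spatial locality, a hybrid graph respecting the ordering represents it exactly when a maximality condition holds. A four-variable example shows that this condition, which the original statement lacks, cannot be dropped.

## 1 Introduction

The paper *A Lattice Approach to Bayesian Networks*, cited below as LABN, culminates in a representation theorem, its Theorem 28. The theorem asserts that an independence relation with intersection, composition, weak transitivity and a harmonic ordering comes from a hybrid graph with that ordering. It adds that spatial locality gives a Bayesian network, and that temporal locality then makes the network non-Austrian. The proof is left out because of its length.

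We prove the two assertions about Bayesian networks in full (Theorem 6). The assertion about hybrid graphs is false as it stands (Example 8), and we prove it under an extra condition that is both necessary and sufficient (Theorems 6 and 7). Section 5 gives brief proofs of the central lattice theorems of LABN.

The closest earlier work is Sadeghi (2017, Theorem 17), specialized to directed ancestral graphs in Sadeghi & Soo (2022, Proposition 4). His ordered stabilities are the single-variable forms of harmonicity, and the graph we construct is his. He also allows undirected edges, which we do not, but he requires the ordering to be exactly the ancestor relation of the graph. His approach builds on the equivalence of the pairwise and global Markov properties (Lauritzen & Sadeghi, 2018, Theorem 4), a substantial theorem that supplies only the implication from separation to independence. We do not use it. Instead we show that independence and separation obey the same recursion, which gives both implications at once.

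Several ingredients are borrowed. Lemma 1 is well known, and Lemma 2 rearranges the gaussoid axioms of Lněnička & Matúš (2007). Inductions that shrink or enlarge a conditioning set appear in Sadeghi & Lauritzen (2014) and Lauritzen & Sadeghi (2018). The extra condition is modelled on the inducing paths of Verma & Pearl (1990) and the maximal graphs of Richardson & Spirtes (2002).

## 2 Independence and separation

Let $M$ be a finite set. Juxtaposition denotes union, and an element is identified with its singleton. Unless otherwise stated, the sets in an independence statement are pairwise disjoint, as they must be for $d$-separation. Throughout, $I$ is a symmetric relation in which $X\perp\emptyset\mid Z$ always holds and which satisfies the following axioms.

**Semi-graphoid** $X\perp YW\mid Z$ if and only if $X\perp Y\mid ZW$ and $X\perp W\mid Z$.

**Composition** $X\perp Y\mid Z$ and $X\perp W\mid Z$ imply $X\perp YW\mid Z$.

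**Intersection** $X\perp Y\mid ZW$ and $X\perp W\mid ZY$ imply $X\perp YW\mid Z$.

**Weak transitivity** $x\perp y\mid Z$ and $x\perp y\mid Zw$ imply $x\perp w\mid Z$ or $y\perp w\mid Z$.

These all follow from the hypotheses of Theorem 28 in LABN. We use Pearl's (1988) form of weak transitivity. The form printed in LABN has lost a negation in its conclusion, and fails even for the chain $x\to w\to y$.

A *hybrid graph* has arrows and bidirected edges, possibly in parallel, and no directed cycle. An inner node of a walk is a *collider* if both of its edges on the walk have an arrowhead at it. A walk is *open given $Z$* if its colliders lie in $Z$ and its other inner nodes lie outside $Z$. The sets $X$ and $Y$ are *$d$-separated* given $Z$ if no walk between them is open given $Z$. This is the usual criterion, phrased with walks instead of paths (Lauritzen & Sadeghi, 2018, Lemma 2). Note that every piece of an open walk is open.

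**Lemma 1** *Let $\perp$ be either $I$ or $d$-separation in a hybrid graph. Then weak transitivity holds, and $x\perp yw\mid Z$ is equivalent to each of the following:*

- *(a) $x\perp y\mid Z$ and $x\perp w\mid Z$;*
- *(b) $x\perp y\mid Zw$ and $x\perp w\mid Z$;*
- *(c) $x\perp y\mid Zw$ and $x\perp w\mid Zy$.*

**Proof.** For $I$ this restates the axioms. In a graph, cut each walk from $x$ to $\{y,w\}$ at its first visit to that set. For the resulting walks, being open given $Z$, $Zy$ or $Zw$ is the same property, and all four conditions say that none of them has it.

For weak transitivity, suppose there are walks from $x$ to $w$ and from $w$ to $y$ that are open given $Z$. Shorten them to meet $w$ only once, and join them. The result is open given $Zw$ if $w$ is a collider on it, and given $Z$ otherwise. ■

The next lemma provides the recursion.

**Lemma 2** *Let $\perp$ be as in Lemma 1. For distinct $i,j,k\notin Z$ consider the statements*

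$$
\begin{aligned}
A&:\ i\perp j\mid Z, &\qquad S&:\ i\perp k\mid Z\ \text{ or }\ j\perp k\mid Z,\\
B&:\ i\perp j\mid Zk, &\qquad S'&:\ i\perp k\mid Z\ \text{ or }\ j\perp k\mid Zi.
\end{aligned}
$$

*Then $A\wedge B$, $A\wedge S$, $B\wedge S$ and $B\wedge S'$ are equivalent.*

**Proof.** Expand the statement "$i\perp jk\mid Z$ or $j\perp ik\mid Z$" by Lemma 1. Using (a) on both alternatives gives $A\wedge S$. Using (b) on both gives $B\wedge S$. Using (b) on the first and (c) on the second gives $B\wedge S'$. These three are therefore equivalent, and they imply $A\wedge B$. Conversely, $A\wedge B$ implies $S$ by weak transitivity. ■

A set of nodes is *ancestral* if it contains the parents of its members. A *collider walk* is a walk whose inner nodes are all colliders. A single edge is an example.

**Lemma 3** *In a hybrid graph, a walk between $i$ and $j$ that is open given $Z$ stays inside every ancestral set containing $ijZ$. If $ijZ$ is itself ancestral, such a walk exists if and only if a collider walk inside $ijZ$ joins $i$ and $j$.*

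**Proof.** At an inner non-collider some arrow of the walk points away. Following the arrows in that direction leads to a collider or an endpoint, hence into $ijZ$. This proves the first claim. For the second, shorten the walk so that neither $i$ nor $j$ is an inner node. A walk of this kind inside $ijZ$ has all its inner nodes in $Z$, so it is open exactly when it is a collider walk. ■

## 3 Harmonic orderings

Let $\preceq$ be a partial order on $M$, and let $a(X)$ be the set of elements below or equal to some element of $X$. The order is *harmonic* if a true statement $X\perp Y\mid Z$ remains true under two operations: adding to $Z$ variables determined by $a(XYZ)$, and deleting from $Z$ variables outside $a(XYZ')$, where $Z'$ is what remains of $Z$. We need only two special cases.

**H1** If $i\perp j\mid Z$ and $k\in a(ij)\setminus ijZ$, then $i\perp j\mid Zk$.

**H2** If $i\perp j\mid Zk$ and $k\notin a(ijZ)$, then $i\perp j\mid Z$.

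Of the locality conditions in LABN we likewise need only special cases.

**Spatial locality** If $i$ and $j$ are incomparable, then $i\perp j\mid a(i)\cap a(j)$.

**Temporal locality** If $i\prec j$ and $C=\{c: i\prec c\prec j\}$ is not empty, then $i\perp j\mid C$.

A hybrid graph *has ordering* $\preceq$ if $i\to j$ implies $i\prec j$. Every set $a(X)$ is then ancestral. One cannot require the ancestor relation to equal $\preceq$, because independent variables are harmonic for every order and their graph has no edges. A graph *represents* $I$ if its $d$-separation relation is $I$. It is *non-Austrian* if no parent of a node is an ancestor of another parent of that node.

**Definition 4** *In the graph $G$, distinct nodes $i$ and $j$ are adjacent when $i\perp j\mid a(ij)\setminus ij$ fails in $I$. The edge points from the smaller to the larger node if they are comparable, and is bidirected otherwise.*

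**Definition 5** *The graph $G$ is* maximal for $\preceq$ *if any distinct $i$ and $j$ that are joined by a collider walk inside $a(ij)$ are adjacent.*

**Theorem 6** *Let $(M,\preceq)$ be a finite poset, and let $I$ satisfy the axioms of Section 2 together with H1 and H2.*

1. *If $G$ is maximal for $\preceq$, then $G$ represents $I$.*
2. *If spatial locality holds, then $G$ is a directed acyclic graph and represents $I$. Thus it is a Bayesian network with ordering $\preceq$ and independence structure $I$.*
3. *If temporal locality holds as well, then $G$ is non-Austrian.*

**Proof. Part 1.** In both $I$ and $G$, the statement $X\perp Y\mid Z$ holds exactly when $i\perp j\mid Z$ holds for all $i\in X$ and $j\in Y$. So it suffices to show that they agree on every triple $(i,j,Z)$. Lemma 3 and maximality give:

$(*)$ If $Z\subseteq a(ij)$ and $ijZ$ is ancestral, then $G$ separates $i$ and $j$ given $Z$ if and only if they are not adjacent.

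Put $D=a(ijZ)$, and let $D^\circ$ be the set of non-maximal elements of $D$. We use induction on $|D|$ and, for fixed $D$, on the size of the symmetric difference of $Z$ and $D^\circ$.

**Case 1: some $k\in Z$ is maximal in $D$.** Put $Z'=Z\setminus k$, so that $k\notin a(ijZ')$. In both relations $i\perp j\mid Z$ implies $i\perp j\mid Z'$. For $I$ this is H2. In $G$, a walk between $i$ and $j$ that is open given $Z'$ avoids $k$ by Lemma 3, so it is also open given $Z$. By Lemma 2, both relations therefore satisfy

$$
i\perp j\mid Z\iff i\perp j\mid Z'\ \text{ and }\ \bigl(i\perp k\mid Z'\ \text{ or }\ j\perp k\mid Z'\bigr).
$$

Each triple on the right lies within $D$, and $Z'$ is closer to $D^\circ$ than $Z$ is. The induction hypothesis applies to all three.

**Case 2: $Z\subseteq D^\circ$.** The maximal elements of $D$ are now among $i$ and $j$. Hence $D=a(ij)$, and we may assume that $j$ is maximal. If $D=ijZ$, the two relations agree by $(*)$ and Definition 4. Otherwise we choose $k\in D\setminus ijZ$ so that, in $G$,

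$$
i\perp j\mid Z\ \Longrightarrow\ i\perp j\mid Zk. \tag{1}
$$

- If $ijZ$ is ancestral, let $k$ be minimal in $D\setminus ijZ$. Then $ijZk$ is ancestral too, and (1) follows from $(*)$.
- If not, choose $k\notin ijZ$ with an arrow $k\to t$ for some $t\in ijZ$. Take a walk between $i$ and $j$ that is open given $Zk$. If it avoids $k$, it is open given $Z$. If it visits $k$ and $t\in Z$, replace each visit by $k\to t\leftarrow k$. If it visits $k$ and $t\in ij$, follow it from the other endpoint until it first reaches $k$, and finish with $k\to t$. In each case we obtain a walk that is open given $Z$, which proves (1).

By H1, the implication (1) also holds in $I$. Lemma 2 now shows that both relations satisfy

$$
i\perp j\mid Z\iff i\perp j\mid Zk\ \text{ and }\ \bigl(i\perp k\mid Z\ \text{ or }\ j\perp k\mid U\bigr),
$$

where we may take either $U=Z$ or $U=Zi$. Take $U=Z$ if $i$ is maximal in $D$, and $U=Zi$ otherwise. Each triple on the right lies within $D$. It either omits a maximal element of $D$, or has a conditioning set obtained from $Z$ by adding an element of $D^\circ$. The induction hypothesis again applies to all three, and Part 1 is proved.

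**Part 2.** For incomparable $i$ and $j$, spatial locality and repeated use of H1 give $i\perp j\mid a(ij)\setminus ij$. So $G$ has no bidirected edges. A collider walk with an inner node is then of the form $i\to c\leftarrow j$, and $c\notin a(ij)$ because $c$ is above both $i$ and $j$. Hence $G$ is maximal for $\preceq$, and Part 1 applies.

**Part 3.** If $i\prec c\prec j$ for some $c$, temporal locality and H1 show in the same way that $i$ and $j$ are not adjacent. So every arrow is a covering relation of $\preceq$, and no parent of a node lies below another parent of that node. ■

## 4 The need for maximality

No other choice of graph avoids the condition in Part 1.

**Theorem 7** *Under the assumptions of Theorem 6, some hybrid graph with ordering $\preceq$ represents $I$ if and only if $G$ is maximal for $\preceq$.*

**Proof.** Sufficiency is Theorem 6. Suppose that $H$ has ordering $\preceq$ and represents $I$. By Lemma 3, nodes $u$ and $v$ are adjacent in $G$ exactly when a collider walk of $H$ inside $a(uv)$ joins them. If the edge of $G$ has an arrowhead at $v$, then $v$ is maximal in $a(uv)$. No arrow of $H$ inside $a(uv)$ can then leave $v$, so the walk of $H$ also ends with an arrowhead at $v$.

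Now take a collider walk of $G$ between $i$ and $j$ inside $a(ij)$, and replace each edge by such a walk of $H$. The result is a collider walk of $H$ inside $a(ij)$. Hence $i$ and $j$ are adjacent in $G$. ■

**Example 8** Let $M=\{1,2,3,4\}$, with $2\prec4$ and $3\prec1$ as the only strict relations. Let $N$ be the adjacency matrix of the complete undirected graph on $M$ with the edge $\{1,4\}$ removed. Let $I$ be the independence relation of a Gaussian vector with inverse covariance matrix $\mathrm{Id}-N/4$. Like that of any regular Gaussian, it is a super-graphoid in the sense of LABN and satisfies intersection, composition and weak transitivity (Pearl, 1988).

The conditional covariance matrix given $Z$ is $\sum_{n\ge0}(N_{M\setminus Z}/4)^n$, where $N_{M\setminus Z}$ is the principal submatrix on $M\setminus Z$. Its $(u,v)$ entry is positive when $u$ and $v$ are connected outside $Z$, and is zero otherwise. Thus, even for overlapping sets, $X\perp Y\mid Z$ holds only in two cases:

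- $X\subseteq Z$ or $Y\subseteq Z$;
- $Z=\{2,3\}$, and $X\setminus Z$ and $Y\setminus Z$ are $\{1\}$ and $\{4\}$ in some order.

Enlarging $Z$ preserves all these statements. Deleting elements outside $XY$ from $Z$ preserves those of the first kind. For the second kind $a(XY)=M$, so harmonicity permits no deletion. The order is therefore harmonic in the full sense of LABN.

The graph $G$ consists of

$$
1\leftrightarrow2\leftrightarrow3\leftrightarrow4,\qquad 2\to4,\qquad 3\to1 .
$$

The bidirected path is a collider walk inside $a(\{1,4\})$ whose endpoints are not adjacent. By Theorem 7, no hybrid graph with ordering $\preceq$ represents $I$. So the first assertion of Theorem 28 in LABN is false.

This $G$ is the standard non-maximal ancestral graph of Richardson & Spirtes (2002), and $\preceq$ is exactly its ancestor relation. The example therefore also shows that the last assertion of Proposition 4 in Sadeghi & Soo (2022), that the distribution is faithful to the constructed graph, needs a maximality hypothesis. It does not contradict the existence of a representing graph with another ordering.

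## 5 The graphical closure lattice

In this section the parents of an element of a finite poset are the elements that it covers. The graphical closure $cl(A)$ consists of the $v$ such that every maximal chain through $v$ meets $A$ at or below $v$. Sorting the chains by the parent of $v$ that they contain gives

$$
v\in cl(A)\iff v\in A,\ \text{ or } v \text{ has parents and they all lie in } cl(A). \tag{2}
$$

By induction up the poset, $cl(A)$ is the smallest superset of $A$ containing every non-minimal element whose parents it contains. The closed sets thus form a lattice $L$, with $X\wedge Y=X\cap Y$ and $X\vee Y=cl(X\cup Y)$.

The next result contains Theorems 16 and 17 of LABN. It is a case of the known fact that acyclic closure systems are convex geometries (Wild, 1994), and we include it for completeness.

**Theorem 9** *If $cl(A)=cl(B)$, then $cl(A\cap B)=cl(A)$. Consequently $L$ is join-semidistributive, and $X\vee Y=U\vee V$ implies $X\vee Y=(X\wedge U)\vee(X\wedge V)\vee(Y\wedge U)\vee(Y\wedge V)$.*

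**Proof.** Suppose $v$ is minimal in $cl(A)\setminus cl(A\cap B)$. It is missing from $A$ or from $B$, so by (2) it has parents and they all lie in $cl(A)$. By minimality they lie in $cl(A\cap B)$, and then so does $v$, a contradiction.

Taking $A=X\cup Z$ and $B=Y\cup Z$ shows that $X\vee Z=Y\vee Z$ implies $(X\wedge Y)\vee Z=X\vee Z$. Taking $A=X\cup Y$ and $B=U\cup V$ gives the last claim. ■

The following is Theorem 20 of LABN. One pair of closed sets serves for all of its converse implications.

**Theorem 10** *A closed set $U$ is an upset if and only if any one of the following holds for all $X,Y\in L$.*

1. *(Standard) $X\wedge(U\vee Y)=(X\wedge U)\vee(X\wedge Y)$.*
2. *(Distributive) $(U\vee X)\wedge(U\vee Y)=U\vee(X\wedge Y)$.*
3. *$(U\vee X)\wedge(U\vee Y)=U$ whenever $X\wedge Y=\emptyset$.*
4. *(Left modular) $X\wedge(U\vee Y)=U\vee(X\wedge Y)$ whenever $U\subseteq X$.*

*In particular, $L$ determines the poset up to isomorphism.*

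**Proof.** If $U$ is an upset, an element outside $U$ has no parent in $U$. Hence $U\cup Y$ is closed for every closed $Y$, including $Y=\emptyset$. Conditions 1–4 then follow from the distributive laws for sets.

If $U$ is not an upset, some $v\notin U$ has a parent $p\in U$. Let $V$ be the upset generated by $v$, and let $Y$ be the closure of the set of the other parents of $v$. Then $v\in U\vee Y$. Every element of $V$ lies on a maximal chain through $p$ and $v$. Such a chain contains no other parent of $v$, so $V\cap Y=\emptyset$. Take $X=V$ in 1–3, and take $X=U\cup V$, which is closed, in 4. In each identity the left side contains $v$, while the right side is contained in $U$.

Finally, the standard elements of $L$ are the upsets. The join-irreducible ones among these are the principal upsets, which under reverse inclusion form a copy of the poset. ■

LABN prints "right modular" in this theorem, but its subsequent discussion uses "left modular", which is the correct condition. If $x$ and $y$ are two roots with a common child, then $\{x\}$ is an atom of $L$, hence right modular, and it is not an upset.

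## 6 Discussion

Lemma 2 mirrors the Gaussian identity

$$
\sigma_{ij\mid Z}-\sigma_{ij\mid Zk}=\sigma_{ik\mid Z}\,\sigma_{jk\mid Z}/\sigma_{kk\mid Z},
$$

in which the vanishing of any two of the three terms forces the third to vanish. A harmonic ordering says which of the two independences on the left implies the other. The stronger one is then a Boolean function of the weaker one and two side statements, and the proof repeats this step until only the statements defining the edges remain.

No moral graphs, marginalization of graphs or equivalences between Markov properties are needed. The argument does use finiteness, and we make no claim about infinite posets or about graphs with undirected edges.

## References

LABN. *A Lattice Approach to Bayesian Networks*. Manuscript.

Lauritzen, S., & Sadeghi, K. 2018. Unifying Markov properties for graphical models. *Annals of Statistics*, 46. arXiv:1608.05810.

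Lněnička, R., & Matúš, F. 2007. On Gaussian conditional independence structures. *Kybernetika*, 43.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Richardson, T., & Spirtes, P. 2002. Ancestral graph Markov models. *Annals of Statistics*, 30.

Sadeghi, K. 2017. Faithfulness of probability distributions and graphs. *Journal of Machine Learning Research*, 18(148), 1–29.

Sadeghi, K., & Lauritzen, S. 2014. Markov properties for mixed graphs. *Bernoulli*, 20. arXiv:1109.5909.

Sadeghi, K., & Soo, T. 2022. Conditions and assumptions for constraint-based causal structure learning. *Journal of Machine Learning Research*, 23. arXiv:2103.13521.

Verma, T. S., & Pearl, J. 1990. Equivalence and synthesis of causal models. *In: Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence*.

Wild, M. 1994. A theory of finite closure spaces based on implications. *Advances in Mathematics*, 108.
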